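# Optimal Bit Flipping for Differentially Private Sign Random Projections

Claude

*Autonomous unpublished manuscript*

## Abstract

Sign random projection (SignRP) encodes a vector $u\in\mathbb R^p$ by the $k$ bits $\operatorname{sign}(W^Tu)$, where $W$ is a public Gaussian matrix. We ask what fraction of these bits must be flipped to obtain pure $\epsilon$-differential privacy (DP) against a change of size $\beta$ in one coordinate. Let $\epsilon\le1$ and $n=\epsilon\|u\|/\beta$. The smooth flipping method of Li and Li (2023) flips a constant fraction once $k\ge n$. Their binned variant, like noise addition, flips a fraction of order at least $\min\{1,\sqrt k/n\}$.

We give a polynomial-time $\epsilon$-DP algorithm, **DP-SignRP-Seq**, whose flipping rate is at most a constant times
$$
R(p,k,n)=\min\left\{1,\ \frac{\sqrt p}{n},\ \frac{\sqrt{\log (ep)}}{n}+\frac{k}{n^2}\log\Big(e+\frac{pn^2}{k^2}\Big)\right\}.\tag{1}
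$$
For $n\le k\le\min\{p,n^2\}$, this is the square of the earlier rate, up to a logarithm.

We also prove a lower bound, which holds even for $(\epsilon,\delta)$-DP with $\delta\le\epsilon/(25p)$. It matches (1) up to a constant when $k\ge101n$ or $p\le n^{O(1)}$, and up to a factor $O(\log(ep))$ otherwise.

## 1 Introduction

Search and learning systems often store and share short binary codes of user vectors. These codes can reveal individual attributes. Differential privacy (Dwork et al., 2006) limits this leakage by randomizing the code, but each altered bit distorts the similarities computed from it. This paper studies how many bits must be altered for the most widely used code for cosine similarity.

### 1.1 Sign Random Projections (SignRP)

Let $W\in\mathbb R^{p\times k}$ have iid $N(0,1)$ entries, with rows $W_i$ and columns $w_j$. The SignRP of $u\neq0$ is $s(u)=\operatorname{sign}(W^Tu)$. If $u$ and $v$ form an angle $\theta$, their codes have Hamming distance
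$$
d(s(u),s(v))\sim\mathrm{Binomial}(k,\theta/\pi)\tag{2}
$$
(Goemans and Williamson, 1995; Charikar, 2002). For an algorithm with output $\tilde s\in\{-1,1\}^k$, define the **flipping rate**
$$
F(u)=\frac1k\,\mathbb E\,d(\tilde s,s(u)).
$$
The expectation is over $W$ and the algorithm. Privacy must hold for every fixed $W$, since $W$ is public.

### 1.2 Smooth Flipping and Other Earlier Methods

The closest earlier work is Li and Li (2023), whose main theorem establishes the privacy of "smooth flipping". Their DP-SignRP-RR-smooth keeps bit $j$ with odds $e^{\epsilon L_j/k}$, where $L_j=\lceil |w_j^Tu|/(\beta\|w_j\|_\infty)\rceil$. To avoid the factor $1/k$, their DP-SignOPORP replaces $W$ by $k$ disjoint bins. It keeps the sign of a bin sum $x_j$ with odds $e^{\epsilon\lceil|x_j|/\beta\rceil}$.

One can also add noise before taking signs. Gaussian noise (Kenthapadi et al., 2013) has size of order $(\beta/\epsilon)\sqrt{k\log(1/\delta)}$ per projection. Under pure DP, the optimal noise for $k$ random sign queries has size $(\beta/\epsilon)\sqrt{k\log(p/k)}$ when $\log p\le k\le p/2$ (Hardt and Talwar, 2010). Both retain the factor $\sqrt k$. Signs have also been studied under extended DP (Fernandes et al., 2021) and per-instance DP (Hu et al., 2024), which are different guarantees.

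Between-thresholds tests (Bun et al., 2017; Cohen and Lyu, 2023) charge only for queries near the threshold. With advanced composition, they point to a rate of $k/n^2$ up to logarithms when $\delta>0$, and we do not claim that scaling as new for approximate DP. Under the basic composition available for pure DP, $t$ charged queries need noise proportional to $t$. This leaves about $tk/n$ projections near zero, which exceeds the budget $t$ once $k\gg n$.

### 1.3 Optimal DP-SignRP: Algorithm and Results

Our contributions are as follows.

- In Section 3, we present DP-SignRP-Seq. It is $\epsilon$-DP for every $W$ (Theorem 3.1) and has $F(u)=O(R(p,k,n))$ for every $u\ne0$ (Theorem 3.4). It needs no prior information about $\|u\|$.
- In Section 4, we prove a lower bound for all algorithms (Theorem 4.1), including the logarithmic factors.

The table compares rates for $\epsilon\le1$ and $101n\le k\le\min\{p,n^2\}$. All entries are capped at a constant.

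| Method | Privacy | Flipping rate |
|---|---|---|
| DP-SignRP-RR-smooth | $\epsilon$ | $\Omega(1)$ |
| DP-SignOPORP (on its own bits) | $\epsilon$ | $\Omega(\sqrt k/n)$ |
| Gaussian noise, then signs | $(\epsilon,\delta)$ | $\Theta(\sqrt{k\log(1/\delta)}/n)$ |
| **DP-SignRP-Seq (optimal)** | $\epsilon$ | $\Theta\big(\frac k{n^2}\log(e+pn^2/k^2)\big)$ |

The algorithm draws on four earlier ideas. The most important is due to Zou (2026): sparse Laplace noise on the input turns a curvature bound on the log-likelihood into pure DP. We also use gradually decreasing noise (Ligett et al., 2017), a separate privacy account for each data item (Feldman and Zrnic, 2021; Kaplan et al., 2021), and repetition until acceptance (Liu and Talwar, 2019). Applied directly to $k$ noisy projections, Zou's smoothing still needs noise growing like $\sqrt k$. The new step is to make the relevant curvature depend on the number of projections near zero, while keeping privacy for inputs where that number is large.

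## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, and $A\lesssim B$ if $A\le CB$ for a universal constant $C$. In moment bounds, $C$ may depend on the order of the moment. Throughout,
$$
n=\epsilon\|u\|/\beta,\qquad \lambda=k/n.
$$

### 2.1 Differential Privacy

**Definition 2.1.** Vectors $u,u'\in\mathbb R^p$ are *$\beta$-adjacent* if $u'-u$ has at most one nonzero entry, of magnitude at most $\beta$. An algorithm $\mathcal M$ is *$(\epsilon,\delta)$-DP* if
$$
\Pr(\mathcal M(W,u)\in O)\le e^\epsilon\Pr(\mathcal M(W,u')\in O)+\delta
$$
for all $W$, all $\beta$-adjacent $u,u'$ and all sets $O$. The case $\delta=0$ is called *$\epsilon$-DP*.

Li and Li use this adjacency on $[-1,1]^p$. Our upper bound applies there by restriction. Remark 4.1 treats lower bounds on cubes.

### 2.2 Probabilistic Tools

We use two standard facts about Gaussian vectors.

- **Concentration** (Boucheron et al., 2013, Theorem 5.6). If $X$ is Gaussian with covariance at most $I$ and $f$ is $\kappa$-Lipschitz, then $\Pr(f(X)>\mathbb Ef(X)+\kappa a)\le e^{-a^2/2}$ for $a>0$.
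- **Maximal correlation** (Gebelein, 1941, in its vector form). If $X,X'$ are jointly Gaussian, each standard, with cross-covariance $\varrho I$, then $|\operatorname{Cov}(f(X),f(X'))|\le|\varrho|\operatorname{Var}f(X)$.

**Lemma 2.1.** Let $X_j\ge0$ be independent, with $\sum_j\mathbb EX_j^h\lesssim\mu$ for $h=1,\dots,r$. Then $\mathbb E(\sum_jX_j)^r\lesssim\mu+\mu^r$.

*Proof.* Expand the power and group the terms by which indices coincide. A pattern with $h$ distinct indices contributes $O(\mu^h)$. ∎

## 3 DP-SignRP-Seq: Private Signs by Sequential Testing

### 3.1 The Algorithm and Its Privacy

The set of *levels* $\mathcal T$ consists of $p$ and the powers $1,2,4,\dots$ below $p$. Put
$$
\Lambda_t=\log(ep/t),\qquad \sigma_t=\sqrt{t\Lambda_t}.
$$
On $[1,p]$, the function $\sigma_t$ is increasing and lies in $[1,\sqrt p]$. The level $t$ is a guess at the number of projections near zero.

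> **Algorithm 1: DP-SignRP-Seq**
>
> **Input:** $u\in\mathbb R^p$, public $W\in\mathbb R^{p\times k}$, parameters $\epsilon,\beta>0$.
>
> **Output:** $\tilde s\in\{-1,1\}^k$.
>
> 1. Set $\bar u=\epsilon u/(10\beta)$. Let $L\ge0$ be the least integer with $2^L\ge4\max_i\|W_i\|_1$.
> 2. Draw $t\in\mathcal T$ with probability proportional to $1/t$.
> 3. Draw independent $Z_1,\dots,Z_p$, each standard Laplace with probability $t/p$ and zero otherwise. Set $v=\bar u+Z$ and $x=W^Tv$.
> 4. For each $j$, compute $y_{jl}=x_j/(2^l\sigma_t)+\zeta_{jl}$ for $l=L,L-1,\dots,0$, with independent standard logistic $\zeta_{jl}$. Stop at the first $l=l_j$ with $|y_{jl}|\ge l$, and set $\tilde s_j=\operatorname{sign}(y_{jl_j})$.
> 5. Set $a_{ij}=2^{1-l_j}|W_{ij}|/\sigma_t$. Accept and return $\tilde s$ if $t=p$, or if $\sum_j\min\{a_{ij},\Lambda_ta_{ij}^2\}\le1$ for every $i$. Otherwise repeat from step 2 with fresh randomness.

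We call steps 2–5 a *trial*. Only the accepted $\tilde s$ is released. A projection far from zero stops at a large $l_j$, so it contributes little in step 5.

**Theorem 3.1.** For every $W$, Algorithm 1 is $\epsilon$-DP. On every input it makes at most $2p$ trials in expectation, each using $O(k(p+L))$ real arithmetic and sampling operations.

The proof uses a variant of the smoothing lemma of Zou (2026). We follow his argument, adding a Lipschitz term $\phi_1$ that lets us obtain the sharp rate at small levels.

**Lemma 3.2.** Let $\Lambda\ge1$ and $e^{-\Lambda}\le q\le1$. Let $h=e^{\phi_1+\phi_2}$ be bounded on $\mathbb R$, where $\phi_1,\phi_2$ are smooth, $|\phi_1'|\le1$ and $\phi_2''\ge-1/\Lambda$. Let $g$ be the convolution of $h$ with $\frac12e^{-|a|}$. Then $f=(1-q)h+qg$ satisfies $|f'|\le5f$.

*Proof.* Differentiating the kernel gives $|g'|\le g$. By translation and reflection, it suffices to work at $0$ with $b=\phi_2'(0)\ge0$. Then $|h'(0)|\le(1+b)h(0)$. If $b>4$, we have
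$$
g(0)\ge\frac{h(0)}2\int_0^\infty e^{(b-2)a-a^2/(2\Lambda)}\,da\ge\frac{h(0)}2e^{\Lambda(b-2)^2/2},
$$
and hence
$$
qg(0)\ge\frac{h(0)}2e^{(b-2)^2/2-1}\ge\frac{(b-2)^2}{4}h(0)\ge(b-4)h(0).
$$
Thus $|h'|\le5h+qg$ for every $b$, and $|f'|\le5(1-q)h+2qg\le5f$. ∎

*Proof of Theorem 3.1.* Fix a level $t$. The transcript $y=(y_{jl}:j\le k,\ l_j\le l\le L)$ determines both $\tilde s$ and acceptance. The set of possible transcripts does not depend on $v$, and on this set the density is
$$
h_y(v)=\prod_j\prod_{l=l_j}^L\varphi\Big(y_{jl}-\frac{w_j^Tv}{2^l\sigma_t}\Big).
$$
Here $\varphi\le1$ is the logistic density, which satisfies $|(\log\varphi)'|\le1$ and $|(\log\varphi)''|\le1$. As a function of $v_i$, the logarithm of the $j$-th factor therefore has first derivative bounded by $a_{ij}$ and second derivative bounded by $a_{ij}^2$.

Suppose $t<p$ and $y$ is accepted. Put the columns with $a_{ij}\ge1/\Lambda_t$ into $\phi_1$ and the others into $\phi_2$. Step 5 gives the hypotheses of Lemma 3.2, with $q=t/p\ge e^{-\Lambda_t}$. So, after averaging over $Z_i$, a shift of $\bar u_i$ by $a$ changes the density by a factor of at most $e^{5|a|}$. For $t=p$, the same conclusion follows from $|g'|\le g$.

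Let $G(s,u)$ be the probability that a trial accepts and outputs $s$. Average over the other coordinates of $Z$, integrate over accepted transcripts with output $s$, and average over $t$. Adjacent inputs have $|a|\le\epsilon/10$, so
$$
e^{-\epsilon/2}G(s,u')\le G(s,u)\le e^{\epsilon/2}G(s,u').
$$
The algorithm returns $s$ with probability $G(s,u)/\sum_{s'}G(s',u)$, which proves $\epsilon$-DP.

Finally, $\sum_{t\in\mathcal T}1/t\le2$. Each trial thus picks $t=p$, and accepts, with probability at least $1/(2p)$. ∎

### 3.2 The Flipping Probability in One Trial

Now let $W$ be Gaussian and fix $u\ne0$. Let $N_t=d(\tilde s,s(u))$ in one trial at level $t$, whether accepted or not. Put $\nu_t=\lambda\sigma_t$.

**Lemma 3.3.** Over the randomness of $W$ and the trial, for every fixed integer $r\ge1$,
$$
\mathbb EN_t^r\lesssim\nu_t+\nu_t^r,\tag{3}
$$
$$
\Pr(\text{a trial at level }t\text{ rejects})\lesssim(\nu_t/t)^6+\min\{\nu_t,1\}\,t^{-4}.\tag{4}
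$$

*Proof.* Write $\sigma=\sigma_t$, $\Lambda=\Lambda_t$ and $\eta=(\sigma+\|Z\|)/n$. Lemma 2.1 gives $\mathbb E\|Z\|^{2r}\lesssim t^r$, so
$$
\mathbb E(k\eta)^r\lesssim\nu_t^r.\tag{5}
$$
Condition on $Z$. Then $x_j=\|v\|g_j$ with iid standard normal $g_j$. Either $\|v\|\ge n/20$ or $\|Z\|\ge n/20$, so $\min\{1,\sigma/\|v\|\}\lesssim\eta$. Define $y_{jl}$ for all $l\ge0$ using additional independent noise. The auxiliary variables below then do not involve $L$, which depends on $W$.

**Flips.** Bit $j$ can be wrong only if $\operatorname{sign}(x_j)\ne s_j(u)$, or if $\operatorname{sign}(x_j)y_{jl}\le-l$ for some $l\ge0$. By (2), the first event has probability at most $\|Z\|/\|\bar u\|\lesssim\eta$. Since $\Pr(\zeta_{jl}\ge a)\le e^{-a}$, the second has probability at most
$$
\sum_{l\ge0}\mathbb E\,e^{-l-|x_j|/(2^l\sigma)}\lesssim\frac{\sigma}{\|v\|}\sum_{l\ge0}(2/e)^l.
$$
Its probability is also at most $1$, so it is $O(\eta)$. Given $Z$, these events are independent across $j$. Lemma 2.1 and (5) prove (3).

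**Stopping scales.** Define
$$
I_{jl}=\mathbb 1\{|y_{j,l+1}|<l+1\},\qquad c_j=\max_{l\ge0}2^{-l}I_{jl},\qquad \Omega=\sum_jc_j^2(1+g_j^2).
$$
If $l_j<L$, then $2^{-l_j}\le c_j$. Given $\zeta$, the event $I_{jl}=1$ confines $g_j$ to an interval of length $2^{l+2}(l+1)\sigma/\|v\|$. Also $c_j\le1$ and $c_j^2\le\sum_l4^{-l}I_{jl}$. For each fixed integer $h\ge1$, therefore,
$$
\mathbb E\big[c_j^{2h}(1+g_j^2)^h\mid Z\big]\lesssim\min\Big\{1,\frac\sigma{\|v\|}\sum_{l\ge0}(l+1)2^{-l}\Big\}\lesssim\eta.
$$
Lemma 2.1 and (5) give $\mathbb E\Omega^r\lesssim\nu_t+\nu_t^r$.

**Rejection.** On $\mathbb R^k$, consider the norm
$$
\|a\|_*=\min_{a=a'+a''}\big(\|a'\|_1+\sqrt\Lambda\,\|a''\|\big).
$$
Since $\min\{|a_j|,\Lambda a_j^2\}\le2|a_j'|+4\Lambda(a_j'')^2$, the bound $\|a\|_*\le1/8$ implies $\sum_j\min\{|a_j|,\Lambda a_j^2\}\le1/2$. Columns with $l_j=L$ contribute at most $1/2$ in step 5, by the choice of $L$. Thus rejection implies
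$$
M:=\max_i\|(c_jW_{ij})_j\|_*\ge\sigma/16.
$$

Condition on $(Z,\zeta,x)$, which fixes $c$ and $\Omega$. The entries of row $i$ are then independent Gaussians with means $v_ig_j/\|v\|$ and variances at most $1$. So $\|(c_jW_{ij})_j\|_*$ has conditional mean at most $\sqrt{\Lambda\Omega}$. It is a $\kappa$-Lipschitz function of $W_i$, where $\kappa=\min\{\|c\|,\sqrt\Lambda\|c\|_\infty\}$. Concentration and a union bound over $i$ yield
$$
\mathbb E[M^{12}\mid Z,\zeta,x]\lesssim\big(\Lambda\Omega+\kappa^2\log(ep)\big)^6.
$$
Since $\log(ep)=\Lambda+\log t$, the two bounds on $\kappa$ give
$$
\kappa^2\log(ep)\le\Lambda\Omega+\Lambda\min\{\Omega,1\}\log t.
$$
By Markov's inequality and $\sigma^2=t\Lambda$, the rejection probability is at most a constant times
$$
t^{-6}\big(\nu_t+\nu_t^6+\min\{\nu_t,1\}\log^6t\big).
$$
This implies (4). ∎

### 3.3 Utility of DP-SignRP-Seq

**Theorem 3.4.** For all $p,k\ge1$, all $\epsilon,\beta>0$ and all $u\ne0$, Algorithm 1 satisfies $F(u)\lesssim R(p,k,n)$.

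*Proof.* Let $t_*$ be the least level with $\nu_t\le t$ or $t=p$. Put $\nu=\nu_{t_*}$, $\bar\nu=\min\{\nu,1\}$ and $\rho_t=t/t_*$. We first show that the number $N$ of flips in the returned code satisfies $\mathbb EN\lesssim\nu$.

Let $A_t$ be the acceptance probability at level $t$ given $W$, and let $Y=1/\sum_t\rho_t^{-1}A_t$. Then
$$
\mathbb E[N\mid W]=Y\sum_t\rho_t^{-1}\,\mathbb E[N_t\mathbb 1\{\text{accept}\}\mid W].\tag{6}
$$

**The normalizer.** For $t\ge t_*$ we have $\nu\le\nu_t\le\nu\sqrt{\rho_t}$. If $t_*<p$, then $\nu/t_*\le\bar\nu$. Together with $A_p=1$, (4) gives $\mathbb E(1-A_t)\lesssim\bar\nu\rho_t^{-3}$ for all $t\ge t_*$. Hence
$$
\Pr(Y>2\rho_t)\le\Pr(A_t<1/2)\lesssim\bar\nu\rho_t^{-3}.
$$
Consecutive levels have ratio at most $2$, and $Y\le\rho_p$. Summing over levels gives
$$
\mathbb E[Y^2\mathbb 1\{Y>2\}]\lesssim\bar\nu,\qquad \mathbb EY^2\lesssim1.\tag{7}
$$

**Levels $t\ge t_*$.** By Cauchy–Schwarz, (3) and (7),
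$$
\mathbb E[YN_t]\lesssim\nu_t+\sqrt{\bar\nu(\nu_t+\nu_t^2)}\lesssim\nu_t.
$$
These levels contribute $O(\nu\sum_{t\ge t_*}\rho_t^{-1/2})=O(\nu)$ to the expectation of (6).

**Levels $t<t_*$.** Here $\nu_t>t\ge1$, so $\mathbb EN_t^{10}\lesssim\nu_t^{10}$. Also
$$
\nu_t\le\nu\sqrt{\rho_t\log(e/\rho_t)}\lesssim\nu\rho_t^{1/4}.
$$
Use $N_t\le\nu+N_t^5/\nu^4$ in (6). The first term contributes at most $\nu$. By Cauchy–Schwarz, the second contributes at most a constant times
$$
\sum_{t<t_*}\rho_t^{-1}\nu_t^5/\nu^4\lesssim\nu\sum_{t<t_*}\rho_t^{1/4}\lesssim\nu.
$$

Thus $F(u)\lesssim\nu/k=\sigma_{t_*}/n$. Since $F(u)\le1$ and $\sigma_{t_*}\le\sqrt p$, it remains to show
$$
\sigma_{t_*}\lesssim\sqrt{\log(ep)}+\lambda\log(e+p/\lambda^2).
$$
This is immediate if $t_*=1$ or $\lambda^2>p$. Otherwise let $t$ be the level before $t_*$, so that $\sigma_{t_*}\le\sqrt2\sigma_t$ and $\lambda\sigma_t>t$. If $t\ge\lambda^2$, then $\sigma_t=t\Lambda_t/\sigma_t<\lambda\log(ep/\lambda^2)$. If $t<\lambda^2$, monotonicity gives $\sigma_t\le\lambda\sqrt{\log(ep/\lambda^2)}$. ∎

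**Angle estimation.** Suppose $u$ and $v$ form an angle $\theta$, and let $\hat\theta$ be $\pi/k$ times the Hamming distance between their private codes. By (2) and the triangle inequality,
$$
\mathbb E|\hat\theta-\theta|\le\sqrt{\theta(\pi-\theta)/k}+\pi\big(F(u)+F(v)\big).
$$
So Theorem 3.4 also bounds the error that privacy adds to the usual estimator.

### 3.4 Comparison with Smooth Flipping

Let $\epsilon\le1$ and $p\ge2$.

**DP-SignRP-RR-smooth** flips bit $j$ with probability at least $1/(1+e^2)$ whenever $|w_j^Tu|\le k\beta\|w_j\|_\infty/\epsilon$. The component of $w_j$ orthogonal to $u$ is symmetric and independent of $w_j^Tu$. With constant probability, its largest entry has magnitude $\Omega(\sqrt{\log p})$. Hence $F(u)\gtrsim\min\{1,k\sqrt{\log p}/n\}$.

**DP-SignOPORP** flips with the same constant probability whenever $|x_j|\le\beta/\epsilon$. Take $u$ with entries of equal magnitude, at most $\beta$. Each bin sum is a scaled simple random walk of variance $\|u\|^2/k$, so this event has probability $\Omega(\min\{1,\sqrt k/n\})$.

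**Gaussian noise** of standard deviation $\tau$ has flipping rate $\arctan(\tau/\|u\|)/\pi$. The standard calibration gives the entry in the table.

## 4 Lower Bounds for DP-SignRP

**Theorem 4.1.** Let $p\ge2$, $0<\epsilon\le1$, $0\le\delta\le\epsilon/(25p)$ and $m>0$. Put $n=\epsilon m/\beta$ and $P=\min\{p,\lceil n\rceil\}$. For every $(\epsilon,\delta)$-DP algorithm,
$$
F^*:=\sup_{\|u\|=m}F(u)\gtrsim
\begin{cases}R(p,k,n),&k\ge101n,\\ R(P,k,n),&k<101n.\end{cases}
$$

Rescale inputs by $\epsilon/\beta$, so that they have norm $n$ and adjacent inputs differ by at most $\epsilon$. If $u,u'$ differ in one coordinate by at most $b$, applying the definition of DP $\lceil b/\epsilon\rceil$ times gives
$$
\Pr(\mathcal M(W,u)\in O)\le e^{b+1}\big(\Pr(\mathcal M(W,u')\in O)+\delta/\epsilon\big).\tag{8}
$$
Each hard input has the form $u_0+z$. The vector $z$ is supported on the first $\lfloor p/2\rfloor$ coordinates. The vector $u_0$ is constant on the remaining ones, and is scaled to make the total norm $n$.

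### 4.1 The Cost of a Single Bit

**Lemma 4.2.** $F^*\gtrsim\min\{1,\sqrt{\log(eP)}/n\}$.

*Proof.* Let $r=\max\{1,\lfloor\min\{p,n^2\}/2\rfloor\}$ and $b=\min\{1,n/\sqrt2\}$. Take $z$ uniform on $\{-b,b\}^r$, so that $\|u_0\|^2\ge n^2/2$. Fix a column $w$, let $i$ maximize $|w_i|$ over $i\le r$, and form $u'$ from $u=u_0+z$ by negating $z_i$. The pairs $(W,u)$ and $(W,u')$ have the same distribution.

The true bits of $u$ and $u'$ in this column differ on the event
$$
\Big|w^Tu_0+\sum_{h\le r,\,h\ne i}w_hz_h\Big|<b|w_i|.
$$
On this event, (8) and $e^3\delta/\epsilon<1/2$ show that the two conditional error probabilities sum to at least $e^{-3}/2$.

With probability at least $3/4$, we have $|w_i|\gtrsim\sqrt{\log(er)}$. The sum over $h$ has second moment at most $n^2/2$, so its magnitude is at most $n$ with probability at least $1/2$. Finally, $w^Tu_0$ is an independent centered Gaussian with variance in $[n^2/2,n^2]$. The event thus has probability $\Omega(\min\{1,b\sqrt{\log(er)}/n\})$, which proves the claim. ∎

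### 4.2 Many Projections

The next argument is a blockwise form of the packing method of Hardt and Talwar (2010). Take $r$ disjoint blocks of $D$ coordinates, with $rD\le p/2$. For $a\in[D]^r$, let
$$
u_a=u_0+b\sum_{h=1}^re_{(h,a_h)},\tag{9}
$$
where $e_{(h,a_h)}$ is the basis vector at position $a_h$ of block $h$.

**Lemma 4.3.** Suppose $16e^{b+1}\le D$, $\alpha:=b\sqrt r/n\le1$ and $k\alpha\ge16\pi r\log D$. Then $F^*\ge\alpha/(8\pi)$.

*Proof.* Draw $A$ uniformly from $[D]^r$ and run the algorithm on $u_A$. Let $\hat A$ minimize $d(\tilde s,s(u_a))$ over $a$.

If the $h$-th term of (9) is removed, the output is independent of $A_h$ given $W$. So (8) gives
$$
\Pr(\hat A_h=A_h)\le e^{b+1}(1/D+\delta/\epsilon)\le1/8.
$$
By Markov's inequality, $\hat A$ differs from $A$ in more than $r/2$ blocks with probability at least $3/4$.

For any $a$ that differs from $A$ in more than $r/2$ blocks, the angle between $u_a$ and $u_A$ is at least $\alpha$. By (2), Chernoff's bound and a union bound, all such $a$ satisfy $d(s(u_a),s(u_A))>k\alpha/(2\pi)$, except with probability $D^re^{-k\alpha/(8\pi)}\le1/4$.

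With probability at least $1/2$, therefore,
$$
\frac{k\alpha}{2\pi}<d(s(u_{\hat A}),s(u_A))\le2\,d(\tilde s,s(u_A)).
$$
Taking expectations proves the lemma. ∎

### 4.3 Few Projections and Proof of Theorem 4.1

When $\lambda$ is small, a typical block changes too few signs to be decoded. The next lemma uses the rare blocks that change many signs. Its proof is in the Appendix.

**Lemma 4.4.** If $\lambda\le101$, then $F^*\gtrsim\lambda\log(P)/n$.

*Proof of Theorem 4.1.* For $\lambda<101$ and any dimension $p'\ge1$, definition (1) gives
$$
R(p',k,n)\asymp\min\Big\{1,\frac{\sqrt{\log(ep')}+\lambda\log(ep')}{n}\Big\}.\tag{10}
$$
The second case follows from Lemmas 4.2 and 4.4.

Now let $\lambda\ge101$. If $n<4$ or $p<4000$, then $R\lesssim\min\{1,1/n\}$ and Lemma 4.2 suffices. Otherwise put
$$
r_0=\lfloor\min\{(\lambda/101)^2,\ p/4000\}\rfloor\ge1,\qquad D_0=\lfloor p/(2r_0)\rfloor\ge2000.
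$$
For $1\le r\le r_0$, $2000\le D\le D_0$ and $b=\frac12\log D$, all conditions of Lemma 4.3 hold, except possibly $\alpha\le1$. At $(r_0,D_0)$ we have
$$
\alpha\gtrsim\frac1n\min\{\sqrt p,\ \lambda\log(e+p/\lambda^2)\}\gtrsim R(p,k,n).
$$
The last step uses $\log(ep)\le3\lambda\log(e+p/\lambda^2)$, valid for $\lambda\ge1$.

If this $\alpha$ is at most $1$, apply the lemma. If not, decrease $r$ and $D$ one unit at a time. Each step reduces $\alpha$ by a factor of at most $2$, and $\alpha<4/n\le1$ at $(1,2000)$. Some pair thus has $\alpha\in[1/2,1]$, which gives $F^*\gtrsim1$. ∎

By (10), the upper and lower bounds for $k<101n$ have the same order when $p\le n^{O(1)}$. They never differ by more than $O(\log(ep))$.

**Remark 4.1 (Bounded data).** In the original units, the proofs use only entries of magnitude at most $\max\{m\sqrt{2/p},(\beta/\epsilon)\log(ep)\}$. Theorem 4.1 therefore holds on any cube that is this large.

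On $[-1,1]^p$, suppose only that $\beta\le\epsilon$ and $m\le\sqrt{p/2}$. Lemma 4.2 still applies. So does Lemma 4.3, with $b=1$, $D=119$ and $r=\lfloor\min\{p/238,n^2,(\lambda/241)^2\}\rfloor$, whenever $r\ge1$. Together they give
$$
F^*\gtrsim\min\{1,\ \sqrt p/n,\ 1/n+k/n^2\},
$$
which is (1) without its logarithms.

## 5 Conclusion

Dense SignRP can be released under pure DP with a flipping rate of about $k/n^2$, where binning and noise addition give $\sqrt k/n$. The gain comes from spending the privacy budget on the few projections near zero, and Theorem 4.1 shows that the resulting rate is optimal.

A gap of at most $O(\log p)$ remains when $k<101n$ and $p$ is superpolynomial in $n$. The optimality and comparison statements assume $\epsilon\le1$; for large $\epsilon$, the rounding in DP-SignOPORP gives an exponential gain that our bound does not capture. We have not optimized constants or run experiments.

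## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 4.4

If $\lambda^2\log P$ is bounded by a constant, Lemma 4.2 gives the claim. We may therefore assume that it is large, and write $o(1)$ for terms that vanish uniformly as $\lambda^2\log P\to\infty$. Put
$$
\tau=10^{-7}\lambda\log P,\qquad T=\lambda\tau,\qquad b=T/250,\qquad r=D=\lfloor\sqrt{P/2}\rfloor.
$$
Since $\lambda\le101$, both $T$ and $P$ tend to infinity. Moreover, $b\le\tau/2$, $\tau/n=o(1)$, $Db^2\le n^2/2$, and
$$
\max\{e^{4T\tau^2/b^2},\ 4^T,\ e^b\}\le P^{1/20}.\tag{11}
$$
Run the algorithm on $u_A$ from (9), with $A$ uniform. Write $x=W^Tu_A$ and $y^h=x-bW_{(h,A_h)}$. Let $\mathcal E$ be the event $d(\tilde s,\operatorname{sign}x)\le T/32$. We show that $\Pr(\mathcal E)=o(1)$. This gives $F^*\ge T/(64k)=\tau/(64n)$, as required.

**A change of measure.** Fix $A$ and $h$, and write $y=y^h$. The pairs $(x_j,y_j)$ are iid, with $y_j\sim N(0,n^2-b^2)$ and an independent increment $x_j-y_j\sim N(0,b^2)$. Define
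$$
J=\{j:|y_j|\le\tau\},\qquad S=\{j\in J:|x_j|\le\tau\}.
$$
Let $Q$ be the law obtained by replacing the signs of $x_j$, $j\in S$, with fair coins. Its density with respect to the original law is
$$
\Phi(x,y)=\prod_{j\in S}\frac{1+e^{-2x_jy_j/b^2}}2.
$$
The marginal of $y$ is unchanged. So is the marginal of $x$, because $(x_j,y_j)$ and $(-x_j,-y_j)$ have the same law. Hence $\mathbb E[\Phi\mid x]=\mathbb E[\Phi\mid y]=1$.

The variables $|J|$ and $|S|$ are binomial, with $\mathbb E|J|\le T$ and
$$
\mathbb E|S|\ge k\Pr(|y_j|\le\tau/2)\Pr(|x_j-y_j|\le b)\ge T/4.
$$
So the event $\mathcal G=\{|J|\le2T,\ |S|\ge T/8\}$ has probability $1-o(1)$. It depends only on magnitudes, so it has the same probability under $Q$. Set $\psi=\Phi\mathbb 1_{\mathcal G}$. Then $\mathbb E\psi=1-o(1)$, and $\psi\le P^{1/20}$ by (11).

**Averaging over blocks.** Let $\bar\psi=D^{-1}\sum_h\psi(x,y^h)$. Given $(A,x)$, the vectors $y^h$ are jointly Gaussian and identically distributed. After standardization, distinct ones have cross-covariance $\varrho I$, where $|\varrho|=b^2/(n^2-b^2)\le1/D$. By Gebelein's inequality,
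$$
\operatorname{Var}(\bar\psi\mid A,x)\le2P^{1/10}/D=o(1).
$$
The conditional mean of $\bar\psi$ is at most $1$ and has expectation $1-o(1)$. Therefore $\mathbb E|\bar\psi-1|=o(1)$, and
$$
\Pr(\mathcal E)\le\mathbb E[\bar\psi\mathbb 1_{\mathcal E}]+o(1).\tag{12}
$$

**Using privacy.** Fix $h$ and condition on the other entries of $A$. Write $y=y^h$ and $x^a=y+bW_{(h,a)}$ for $a\in[D]$. Let $d_J$ count disagreements within $J$. For $s\in\{-1,1\}^J$, define
$$
U(s)=\frac1D\sum_{a=1}^D\psi(x^a,y)\,\mathbb 1\{d_J(s,\operatorname{sign}x^a)\le T/32\}.
$$
For each value of $A_h$, use (8) to compare with the input from which the $h$-th term is removed. That input does not depend on $A_h$, and $\mathbb E\psi\le1$. Thus
$$
\mathbb E[\psi(x,y^h)\mathbb 1_{\mathcal E}]\le e^{b+1}\big(\mathbb E\max_sU(s)+\delta/\epsilon\big).
$$
Given $y$, the summands of $U(s)$ are iid and bounded by $P^{1/20}$. Their mean is
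$$
Q\big(\mathcal G,\ d_J(s,\operatorname{sign}x)\le T/32\mid y\big)\le e^{-T/64}.
$$
This follows from Hoeffding's inequality, because the signs in $S$ are fair coins under $Q$ and $|S|\ge T/8$ on $\mathcal G$.

If $|J|>2T$, then $U=0$. Otherwise there are at most $4^T$ choices of $s$. Bounding the largest deviation from the mean by the sum of the deviations, and using (11), we obtain
$$
\mathbb E[\psi(x,y^h)\mathbb 1_{\mathcal E}]\le e^{b+1}\Big(e^{-T/64}+\frac{P^{1/10}}{\sqrt D}+\frac1p\Big)=o(1).
$$
The last step uses $b=T/250$, $e^b\le P^{1/20}$ and $\sqrt D\asymp P^{1/4}$. Averaging over $h$ and applying (12) gives $\Pr(\mathcal E)=o(1)$. ∎
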